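# Minimax Prediction of Vast Volatility Matrices in the Factor SV-Itô Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the next day's vast volatility matrix can be predicted in the SV-Itô model of Kim, Song and Wang. Under the assumptions of their prediction theorem, we sharpen its three error bounds and remove the polynomial restrictions on the number of assets. We then estimate the factor dynamics from the intraday volatility of a few diversified portfolios. With $n$ days and $m$ noisy prices per day, this overcomes both the $n^{-1/2}$ and the $m^{-1/4}$ terms of existing bounds. Matching lower bounds, proved for a driftless class of SV-Itô models, show that the resulting prediction rates are minimax in the relative Frobenius norm and in the max norm.

## 1 Introduction

High-frequency prices allow daily volatility to be measured despite microstructure noise. With $m$ prices per day, multi-scale (Zhang, 2006) and pre-averaging (Jacod et al., 2009) estimators converge at the rate $m^{-1/4}$. Prediction also requires a dynamic model and, when the number $p$ of assets is large, a cross-sectional structure. The usual structure is a low-rank factor part plus a sparse idiosyncratic part (Fan et al., 2013; Kim and Fan, 2019).

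Kim, Song and Wang (2020), henceforth KSW, introduced the SV-Itô model, in which the daily factor volatility matrices follow an autoregression. Their main result, Theorem 4.1, concerns the conditional mean $\Gamma^*$ of the volatility matrix of day $n+1$. Let $\pi_p$ and $\delta$ describe the sparsity, and let $\omega$ be the entrywise accuracy of the time-averaged realized volatility matrix. Their SV-POET predictor has relative Frobenius error of order
$$
\rho_0+p^{1/2}\rho_0^2+\pi_p(\omega+\pi_p/p)^{1-\delta},\qquad \rho_0=\tau_m+n^{-1/2}+m^{-1/4},\tag{1.1}
$$
where $\tau_m$ is the error of the daily factor volatility estimators. This bound vanishes only if $p=o(m\wedge n^2)$.

Later work has enriched the dynamics but retains these terms. The coefficient bounds of Shin et al. (2021) and Yuan et al. (2026) are of order at least $n^{-1/2}$. The max norm prediction bound of Choi and Kim (2024) is of order at least $m^{-1/4}+\pi_p/p$, and their relative Frobenius bound contains $p^{1/2}$ times its square. We know of no earlier lower bound for prediction in the SV-Itô model.

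We first show that, under the assumptions of KSW, (1.1) can be replaced by
$$
p^{-1/2}\rho_0+\pi_p^{1/2}\{\omega+(\pi_p/p)^{1/\delta}\}^{1-\delta/2},
$$
where $(\pi_p/p)^{1/\delta}$ is read as zero for $\delta=0$. Under explicit conditions on prices and noise, we then reduce $\rho_0$ itself. Our main result, Theorem 5.1, states that the minimax prediction rates over a class of SV-Itô models are
$$
r_F=\pi_p^{1/2}\Big(\frac{\log p}{n\sqrt m}\Big)^{1/2-\delta/4}+\frac{\rho_*}{\sqrt p},\qquad
r_{\max}=\Big(\frac{\log p}{n\sqrt m}\Big)^{1/2}+\rho_*\tag{1.2}
$$
in the relative Frobenius and max norms, respectively. Here
$$
\rho_*=M_*^{-1/2}+n^{-1/2}M_*^{-1/4},\qquad M_*=m\wedge\sqrt{mp}.
$$
For example, let $n\asymp m\asymp p$, $\delta=0$ and $\pi_p\asymp1$. Then (1.1) does not tend to zero, whereas $r_F\asymp p^{-3/4}\sqrt{\log p}$.

Several ingredients come from earlier work. Diversified projections were studied by Fan and Liao (2022). Alternating a low-rank fit with decreasing thresholds is due to Netrapalli et al. (2014), and Wang and Fan (2017) shrink the factor part of POET. The quantity $M_*$ is the effective sample size in Gloter and Jacod (2001) for noise variance $1/p$, and Kong (2018) obtained the rate $m^{-1/2}$ for systematic volatility without noise. Our volatility-of-volatility statistic is a variant of that of Vetter (2015), and the exponent $1/4$ for one noiseless asset goes back to Hoffmann (2002). The sparse term has the form found by Cai and Zhou (2012); see Tao et al. (2013) for noisy prices. What is new is the prediction rate (1.2), a procedure that attains it, and its optimality within the SV-Itô model.

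Section 2 recalls the model, and Section 3 estimates its components. Section 4 treats prediction, and Section 5 establishes optimality. Section 6 concludes, and Section 7 contains the proofs.

## 2 The unified SV-Itô model

### 2.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, entrywise maximum and maximum absolute row sum norms. In fixed dimension, $\|\cdot\|$ is the Euclidean norm. Put $\operatorname{sym}(E)=(E+E^\top)/2$.

Limits are taken as $n,m,p\to\infty$. The number of factors $r$, the order $q$, the exponent $\delta\in[0,1)$ and a sufficiently large constant $K$ are fixed and known. The positive constants $c$ and $C$ do not depend on $n,m,p$. An estimator is set to zero if an inverse in its definition does not exist.

### 2.2 The model and its properties

On a filtered space with filtration $(\mathcal F_t)$, the log prices satisfy
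$$
dX_t=\mu_t\,dt+L\,df_t+du_t,\qquad df_t=\sigma_t^\top dB_t,\qquad du_t=\vartheta_t^\top dW_t,\tag{2.1}
$$
where $L$ is $p\times r$ with rows $L_i^\top$. Let $\Sigma_t=\sigma_t^\top\sigma_t$ and $\Psi_k=\int_{k-1}^k\Sigma_t\,dt$. As in KSW, $\int_{k-1}^k\vartheta_t^\top\vartheta_t\,dt=\Gamma^s$ for every $k$.

For $r\times r$ matrices $\alpha_0,\dots,\alpha_q$ and $\nu$, put $\Omega=\alpha_0\alpha_0^\top$ and $V=\nu^\top\nu$. Let $\mathcal A_j$ be the linear map $E\mapsto\alpha_jE\alpha_j^\top$ on symmetric matrices. The SV-Itô model specifies, for integers $k\ge0$ and $s\in(0,1]$,
$$
\Sigma_{k+s}=(1-s)\Sigma_k+s\Upsilon_k+\mathcal A_1\int_k^{k+s}\Sigma_t\,dt+(1-s)Z_{k+s}Z_{k+s}^\top,\tag{2.2}
$$
where
$$
\Upsilon_k=\Omega+\sum_{j=2}^q\mathcal A_j\Psi_{k+2-j},\qquad Z_{k+s}=\nu^\top(B^1_{k+s}-B^1_k).
$$
Here $B$, $B^1$ and $W$ are standard Brownian motions. When working on $[k,k+1]$, we read $Z_k$ as zero.

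The target of prediction is
$$
\Gamma^*=LH_{n+1}L^\top+\Gamma^s,\qquad H_{k+1}=\mathbb E(\Psi_{k+1}\mid\mathcal F_k).
$$
The relative Frobenius norm is $\|E\|_{\Gamma^*}=p^{-1/2}\|\Gamma^{*-1/2}E\Gamma^{*-1/2}\|_F$.

**Proposition 2.1.** *The SV-Itô model has the following properties.*

*(a) We have*
$$
\Sigma_k=\Omega+\sum_{j=1}^q\mathcal A_j\Psi_{k+1-j},\tag{2.3}
$$
$$
H_{k+1}=\int_0^1e^{(1-s)\mathcal A_1}\{(1-s)\Sigma_k+s\Upsilon_k+s(1-s)V\}\,ds.\tag{2.4}
$$
*The innovations $\mathcal E_k=\Psi_k-H_k$ are i.i.d., so $(\Psi_k)$ is an autoregression of order $q$.*

*(b) Let $I_{k,l}=\int_0^1(1-s)^l\Sigma_{k+s}\,ds$ and $T_k=\int_0^1(1-s)^2Z_{k+s}Z_{k+s}^\top\,ds$. Then*
$$
T_k=I_{k,1}-\tfrac12\mathcal A_1I_{k,2}-\tfrac13\Sigma_k-\tfrac16\Upsilon_k.\tag{2.5}
$$
*For $a\in\mathbb R^r$, the quadratic variation of $a^\top\Sigma_ta$ over $[k,k+1]$ is $4(a^\top Va)(a^\top T_ka)$.*

*(c) For invertible $R$ and symmetric $D$, the process $\Sigma^\circ_t=R\Sigma_tR^\top+D$ satisfies (2.2)–(2.5) with*
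$$
\alpha_j^\circ=R\alpha_jR^{-1}\ (j\ge1),\quad Z^\circ=RZ,\quad V^\circ=RVR^\top,\quad
\Omega^\circ=R\Omega R^\top+D-\sum_{j=1}^q\mathcal A_j^\circ D.
$$

Equation (2.3) has no error term, and (b) determines $V$ from a single volatility path. This is why the rate $n^{-1/2}$ can be improved. By (c), both identities can be applied to observed portfolios without first removing their constant idiosyncratic variance.

## 3 Parameter estimation

### 3.1 Observations and local realized volatility matrices

We observe $Y_{i,t}=X_{i,t}+\epsilon_{i,t}$ at the trading times of asset $i$ in $[0,n]$. These times are split into two groups $\iota=1,2$, for instance the odd and the even trades.

Divide each day into $M$ blocks with endpoints $t_b=b/M$. Fix a nonnegative Lipschitz function $g$ supported in $[1/3,2/3]$ with $\int g^2=1$, and put $g_b(t)=\sqrt M\,g(M(t-t_b))$. If $\tau_0<\tau_1<\cdots$ are the times of asset $i$ in group $\iota$, define
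$$
g^\iota_{i,b}(t)=\sum_lg_b(\tau_{l-1})\mathbf 1\{\tau_{l-1}<t\le\tau_l\},\qquad
y^\iota_{i,b}=\sum_lg_b(\tau_{l-1})(Y_{i,\tau_l}-Y_{i,\tau_{l-1}}).
$$
The local realized volatility matrix is
$$
Q_b=\operatorname{sym}\Big\{\big(y^1_{i,b}\,y^2_{j,b}/c_{ij,b}\big)_{i,j\le p}\Big\},\qquad c_{ij,b}=\int g^1_{i,b}(t)g^2_{j,b}(t)\,dt.\tag{3.1}
$$
Using two groups removes the noise bias, and $c_{ij,b}$ corrects for non-synchronous trading.

### 3.2 Non-parametric estimation of the loadings and the idiosyncratic volatility

The input of this step is a symmetric estimator $G$ of a time-averaged volatility matrix. Let $U$ be $p^{-1/2}$ times the $p\times r$ matrix of its leading orthonormal eigenvectors. We regard the columns of $U$ as portfolios, and put $R=U^\top L$ and $\Lambda=LR^{-1}$.

For symmetric $E$, define
$$
\mathcal L(E)=EU(U^\top EU)^{-1},\qquad \mathcal N(E)=\mathcal L(E)U^\top E.
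$$
Let $\operatorname{soft}(\cdot,\lambda)$ apply $x\mapsto\operatorname{sign}(x)(|x|-\lambda)_+$ to each entry. Given a final threshold $\varpi$, start from $\Gamma^{(0)}=0$ and iterate
$$
\Gamma^{(j+1)}=\operatorname{soft}\big(G-\mathcal N(G-\Gamma^{(j)}),\lambda_j\big),\qquad\lambda_j=2^{-j}\vee\varpi.
$$
At the first $j$ with $\lambda_j=\varpi$, set $\widehat\Gamma^s=\Gamma^{(j+1)}$ and $\widehat\Lambda=\mathcal L(G-\widehat\Gamma^s)$.

**Assumption 1.** We have $L^\top L=pI_r$, $\max_i\|L_i\|\le K$ and $\Gamma^s\succeq K^{-1}I_p$. For some $1\le\pi_p\le\sqrt p$, and with $0^0=0$,
$$
\max_i\sum_j|\Gamma^s_{ij}|^\delta(\Gamma^s_{ii}\Gamma^s_{jj})^{(1-\delta)/2}\le K\pi_p.
$$

**Assumption 2.** There are a positive sequence $\omega\to0$ and a random symmetric matrix $A$ such that, with probability tending to one,
$$
K^{-1}I_r\preceq A\preceq KI_r,\qquad\|G-LAL^\top-\Gamma^s\|_{\max}\le K\omega.
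$$

**Remark 1.** Both assumptions hold in the setting of Theorem 4.1 of KSW. Take $G$ to be their averaged realized volatility matrix and $A=n^{-1}\sum_k\Psi_k$. Their incoherence condition bounds the rows of $L$. Their pervasiveness and stationarity conditions bound $A$ from below and above. Their concentration condition (4.1) gives the last inequality.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and take $\varpi=C_\varpi\{\omega+(\pi_p/p)^{1/\delta}\}$ with $C_\varpi$ large. With probability tending to one,*
$$
\|U\|_{\max}\le C/p,\qquad\|R\|+\|R^{-1}\|\le C,\tag{3.2}
$$
$$
\|\widehat\Gamma^s-\Gamma^s\|_{\max}+\|\widehat\Lambda-\Lambda\|_{\max}\le C\varpi,
$$
$$
\|\widehat\Gamma^s-\Gamma^s\|_2\le C\pi_p\varpi^{1-\delta},\qquad
p^{-1/2}\|\widehat\Gamma^s-\Gamma^s\|_F\le C\pi_p^{1/2}\varpi^{1-\delta/2}.
$$

**Remark 2.** KSW obtain the max and spectral norm bounds for $\Gamma^s$ with $\omega+\pi_p/p$ in place of $\varpi$. The iteration raises the bias $\pi_p/p$ to the power $1/\delta$, and removes it under exact sparsity.

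### 3.3 Intraday estimation of the dynamic parameters

Suppose now that $G$ uses only the first $n_1=\lfloor n/2\rfloor$ days. We use the remaining days to estimate the dynamics of
$$
\Sigma^\circ_t=R\Sigma_tR^\top+U^\top\Gamma^sU.
$$
Take $M=4J^2$ for an integer $J$, and put $S_b=U^\top Q_bU$. Each day then consists of $J$ windows of length $h=1/J$, each containing $4J$ blocks. Let $\mathcal K=\{n_1+q,\dots,n-1\}$.

*Step 1.* For $l=0,1,2$, put
$$
\widehat I_{k,l}=\frac1M\sum_{b=0}^{M-1}(1-b/M)^lS_{kM+b},\qquad\widehat\Psi_{k+1}=\widehat I_{k,0}.
$$
Let $\bar S_k$ be the average of the $S_b$ in the window $[k,k+h]$.

*Step 2.* Obtain $\widehat\Omega,\widehat{\mathcal A}_1,\dots,\widehat{\mathcal A}_q$ by least squares regression of $\operatorname{vech}\bar S_k$ on
$$
\widehat x_k=(1,\operatorname{vech}\widehat\Psi_k,\dots,\operatorname{vech}\widehat\Psi_{k-q+1}),\qquad k\in\mathcal K.
$$
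Substitute these coefficients and the $\widehat\Psi_k$ into (2.3) and into the definition of $\Upsilon_k$, obtaining $\widehat\Sigma_k$ and $\widehat\Upsilon_k$. Then obtain $\widehat T_k$ by substitution into (2.5).

*Step 3.* For $a\in\mathbb R^r$ and a window with first block $b$, define
$$
D_\ell=\frac1J\sum_{l=0}^{J-1}a^\top(S_{b+2l+\ell+2J}-S_{b+2l+\ell})a,\qquad\ell=0,1.
$$
Let $\widehat q_k(a)$ be the sum of $3D_0D_1$ over the windows in $[k,k+1]$. Define the symmetric matrix $\widehat V$ by
$$
a^\top\widehat Va=\frac{\sum_{k\in\mathcal K}\widehat q_k(a)}{4\sum_{k\in\mathcal K}a^\top\widehat T_ka},
$$
where $a$ runs over the coordinate vectors and the sums of two distinct coordinate vectors.

*Step 4.* Let $\widehat H$ be the right side of (2.4), evaluated at $(\widehat{\mathcal A}_1,\widehat\Sigma_n,\widehat\Upsilon_n,\widehat V)$.

**Assumption 3.**

(a) We have $\|\alpha_j\|,\|\nu\|\le K$ and $\Omega,V\succeq K^{-1}I_r$. The companion matrix of the autoregression in Proposition 2.1(a) has spectral radius at most $1-1/K$. The initial values $\Psi_0,\dots,\Psi_{1-q}$ are positive semidefinite and $\mathcal F_0$-measurable, with $L^8$ norms at most $K$, and (2.3) holds at $k=0$.

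(b) We have $\sigma_t=\Sigma_t^{1/2}$. The process $(B,B^1,W)$ is an $(\mathcal F_t)$-Brownian motion with constant covariance, and $W$ is independent of $(B,B^1)$. The matrices $L$ and $\vartheta_t$ are deterministic, with $\|\vartheta_t^\top\vartheta_t\|_{\max}\le K$. For $t\le t'$,
$$
\|\mu_{i,t}\|_{L^8}\le K,\qquad\|\mu_{i,t'}-\mathbb E(\mu_{i,t'}\mid\mathcal F_t)\|_{L^8}\le K\sqrt{t'-t}.
$$

(c) The observation times are deterministic, and each group of each asset meets every subinterval of $[0,n]$ of length $K/m$. The noise vectors belonging to distinct pairs (time, group) are centered, mutually independent, and independent of $\mathcal F_\infty$. For some $\eta\in[1,p]$, each such vector satisfies $\|\sum_iw_i\epsilon_{i,t}\|_{L^4}^2\le K\eta\sum_iw_i^2$ for all real $w_i$.

We measure the intraday variation of the idiosyncratic volatility by
$$
v=\sup_t\,p^{-2}\sum_{i,j}|(\vartheta_t^\top\vartheta_t-\Gamma^s)_{ij}|.
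$$

**Remark 3.** Assumption 3 allows leverage, drift and non-synchronous trading. If the noises have bounded fourth moments, then $\eta=p$ is always admissible, and $\eta=1$ is admissible when they are independent across assets. We have $v=0$ for constant $\vartheta_t$, and $v\le C\pi_p/p$ if $\vartheta_t^\top\vartheta_t$ satisfies the sparsity bound of Assumption 1.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $G$ computed from the first $n_1$ days. Suppose that $M\to\infty$ and*
$$
M\le c_0\min\{m,\sqrt{mp/\eta},v^{-2}\}\tag{3.3}
$$
*for a small constant $c_0$. Put $\rho_M=M^{-1/2}+n^{-1/2}M^{-1/4}$. Then*
$$
\|\widehat\Omega-\Omega^\circ\|+\sum_j\|\widehat{\mathcal A}_j-\mathcal A_j^\circ\|+\|\widehat V-V^\circ\|+\|\widehat H-U^\top\Gamma^*U\|=O_p(\rho_M).
$$

**Remark 4.** For $\eta=1$ and $v=0$, we may take $M\asymp M_*$, which gives $\rho_*$. In the unfavorable case $\eta=p$ and $v\asymp\pi_p/p$, the rate is $\tau+\sqrt{\tau/n}$ with $\tau=m^{-1/4}+\pi_p/p$. The corresponding rate in KSW is $\tau+n^{-1/2}$.

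## 4 Large volatility matrix prediction

We have $\Gamma^*=\Lambda F\Lambda^\top+\Gamma^s$ with $F=RH_{n+1}R^\top$. Given an estimator $\widehat F$, define
$$
\widetilde\Gamma(\kappa)=\kappa\,\widehat\Lambda\widehat F\widehat\Lambda^\top+\widehat\Gamma^s,\qquad\kappa_*=1\wedge(\sqrt p\,\varpi)^{-1}.
$$

**Theorem 4.1.** *Take $\varpi$ as in Theorem 3.1, and consider either of the following cases.*

*(i) The conditions of Theorem 4.1 of KSW hold, and $G$ is as in Remark 1. We take $\widehat F=U^\top\widehat L\widehat H_{n+1}(\widehat\theta)\widehat L^\top U$, formed from their estimators, and $\rho=\rho_0$.*

*(ii) The conditions of Theorem 3.2 hold. We take $\widehat F=\widehat H-U^\top\widehat\Gamma^sU$ and $\rho=\rho_M$.*

*Then*
$$
\|\widetilde\Gamma(\kappa_*)-\Gamma^*\|_{\Gamma^*}=O_p\big(p^{-1/2}\rho+\pi_p^{1/2}\varpi^{1-\delta/2}\big),\tag{4.1}
$$
$$
\|\widetilde\Gamma(1)-\Gamma^*\|_{\max}=O_p(\rho+\varpi).\tag{4.2}
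$$
*Moreover, $\widetilde\Gamma(1)$ satisfies (4.1) with the additional term $p^{1/2}\varpi^2$.*

**Remark 5.** The two predictors coincide when $p\varpi^2\le1$. Otherwise, shrinkage exploits the small weight that the relative Frobenius norm gives to the factor directions. The max norm gives those directions full weight, which is why we report both losses.

## 5 Minimax optimality

Let $\mathcal P$ be the set of models and observation schemes that satisfy Assumptions 1 and 3 with $\eta=1$, $\mu=0$ and $\vartheta_t^\top\vartheta_t\equiv\Gamma^s$, and whose noises are mutually independent with sub-Gaussian norms at most $K$. If $n>m^{3/2}$, we also require synchronous trading, meaning that all assets share the same two groups of times. Put
$$
\omega_*=\Big(\frac{\log p}{n\sqrt m}\Big)^{1/2}.
$$
On this class, Assumption 2 can be verified.

**Proposition 5.1.** *Let $G$ be the average of the matrices (3.1) over the first $n_1$ days, computed with $\lfloor\sqrt m\rfloor$ blocks per day. If $\omega_*\to0$, then Assumption 2 holds uniformly over $\mathcal P$, with $\omega=\omega_*$ and a larger constant in place of $K$.*

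**Theorem 5.1.** *Suppose that $\omega_*\to0$, $\pi_p\omega_*^{1-\delta}\le1$, and $\pi_p\omega_*^{-\delta}\le p^{1-\gamma}$ for a fixed $\gamma>0$. Let $r_F$ and $r_{\max}$ be as in (1.2).*

*(a) Use $G$ from Proposition 5.1, $M\asymp M_*$ satisfying (3.3), and case (ii) of Theorem 4.1. Uniformly over $\mathcal P$,*
$$
\|\widetilde\Gamma(\kappa_*)-\Gamma^*\|_{\Gamma^*}=O_p(r_F),\qquad\|\widetilde\Gamma(1)-\Gamma^*\|_{\max}=O_p(r_{\max}).
$$

*(b) There is $c>0$ such that, for all large $n,m,p$,*
$$
\inf_{\widehat\Gamma}\sup_{\mathcal P}\Pr\big(\|\widehat\Gamma-\Gamma^*\|_{\Gamma^*}\ge c\,r_F\big)\ge\frac18,\qquad
\inf_{\widehat\Gamma}\sup_{\mathcal P}\Pr\big(\|\widehat\Gamma-\Gamma^*\|_{\max}\ge c\,r_{\max}\big)\ge\frac18,
$$
*where the infima range over all predictors based on the observed prices and times.*

**Remark 6.** The term $M_*^{-1/2}$ is the cost of measuring the last day's factor volatility, and it remains when all parameters are known. The term $n^{-1/2}M_*^{-1/4}$ is the cost of learning $\nu$. The terms containing $\log p$ are the cost of learning $\Gamma^s$.

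**Remark 7.** KSW assume concentration at the rate $\{\log p/(n\sqrt m+m)\}^{1/2}$, which is of order $\omega_*$ when $m\le n^2$. For $m\gg n^2$ it is smaller, and Step 3 of Section 7.6 shows that it cannot then hold uniformly over $\mathcal P$. Thus (b) does not conflict with their theorem.

## 6 Conclusion

We have sharpened the SV-POET prediction theorem under its own assumptions and identified the minimax prediction rates over $\mathcal P$, including their logarithmic factors. The dynamic part improves for two reasons. Diversification reduces microstructure noise, and the intraday volatility path is more informative about the parameters than its daily integrals.

The second gain relies on the intraday equation (2.2), and not only on the daily autoregression. We do not claim optimality for strongly dependent noise or time-varying idiosyncratic volatility. Data-driven tuning and finite-sample performance remain to be studied.

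## 7 Proofs

We write $\mathcal O_d(x)$ for a random quantity with $L^d$ norm at most $Cx$. We repeatedly use Burkholder's inequality in the form
$$
\Big\|\sum_b\xi_b\Big\|_{L^d}^2\le C_d\sum_b\|\xi_b\|_{L^d}^2,\qquad d\ge2,
$$
for martingale differences $\xi_b$. Constants depend only on the fixed quantities in the assumptions and on $g$. This gives the uniformity asserted in Section 5.

### 7.1 Proof of Proposition 2.1

Setting $s=1$ in (2.2) gives (2.3). Equation (2.2) is a linear differential equation for $s\mapsto\int_k^{k+s}\Sigma_t\,dt$, whose solution gives
$$
\Psi_{k+1}=\int_0^1e^{(1-s)\mathcal A_1}\{(1-s)\Sigma_k+s\Upsilon_k+(1-s)Z_{k+s}Z_{k+s}^\top\}\,ds.\tag{7.1}
$$
The path $(Z_{k+s})_{s\le1}$ is independent of $\mathcal F_k$ and has covariance $sV$ at time $s$. This proves (a).

Multiplying (2.2) by $1-s$ and integrating gives (2.5). For $t=k+s$, Itô's formula gives
$$
d\Sigma_t=\beta_t\,dt+(1-s)(Z_t\,dZ_t^\top+dZ_t\,Z_t^\top),\tag{7.2}
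$$
where $\beta_t=\Upsilon_k-\Sigma_k+\mathcal A_1\Sigma_t-Z_tZ_t^\top+(1-s)V$. The formula for the quadratic variation follows.

For (c), substitute $\Sigma^\circ$ into the right side of (2.2). The terms involving $D$ sum to
$$
(1-s)D+s\Big(D-\sum_{j\ge1}\mathcal A_j^\circ D+\sum_{j\ge2}\mathcal A_j^\circ D\Big)+s\mathcal A_1^\circ D=D.
$$
The other terms sum to $R\Sigma_{k+s}R^\top$. Hence (2.2) holds for $\Sigma^\circ$, and so do its consequences. ∎

### 7.2 Proof of Theorem 3.1

Work on the event in Assumption 2, and put $\Phi=LAL^\top$. Assumption 1 implies
$$
\|\Gamma^s\|_\infty\le K\pi_p,\qquad\max_i\sum_j|\Gamma^s_{ij}|^\delta\le K^2\pi_p.
$$
Hence $\|G-\Phi\|_2\le\|G-\Phi\|_\infty=o(p)$.

By Weyl's inequality, the diagonal matrix $\Delta$ of the $r$ leading eigenvalues of $G$ satisfies $\Delta\succeq cpI_r$. The rows of $G$ have Euclidean norm at most $C\sqrt p$. Since $U=GU\Delta^{-1}$ and $\|U\|_2=p^{-1/2}$, we get $\|U\|_{\max}\le C/p$. Also $\|R\|_2\le1$ and $RAR^\top=\Delta/p+o(1)\succeq cI_r$. This proves (3.2).

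Direct calculation gives $\mathcal L(\Phi)=\Lambda$ and $\mathcal N(\Phi)=\Phi$. Let $E$ be symmetric, and put $e=p^{-1}\|E\|_\infty$. Then $\|EU\|_{\max}\le Ce$ and $\|U^\top EU\|_2\le e$. The entries of $\Phi U$ and of $(U^\top\Phi U)^{-1}$ are bounded. Therefore, for $e\le c$,
$$
\|\mathcal L(\Phi+E)-\Lambda\|_{\max}+\|\mathcal N(\Phi+E)-\Phi\|_{\max}\le Ce.\tag{7.3}
$$

Put $e_j=p^{-1}\|G-\Gamma^{(j)}-\Phi\|_\infty$. We show by induction that
$$
\|G-\mathcal N(G-\Gamma^{(j)})-\Gamma^s\|_{\max}\le\lambda_j.\tag{7.4}
$$
By (7.3), the left side is at most $K\omega+Ce_j$ whenever $e_j\le c$. Since $e_0=o(1)$ and $\lambda_0=1$, (7.4) holds for $j=0$.

If (7.4) holds for $j$, soft thresholding gives
$$
|\Gamma^{(j+1)}_{il}-\Gamma^s_{il}|\le\min(|\Gamma^s_{il}|,2\lambda_j).\tag{7.5}
$$
Thus $e_{j+1}\le K\omega+C\pi_p\lambda_j^{1-\delta}/p$, and
$$
e_{j+1}/\lambda_j\le K/C_\varpi+C\pi_p\varpi^{-\delta}/p.
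$$
The last term is at most $CC_\varpi^{-\delta}$ if $\delta>0$, and is $o(1)$ if $\delta=0$. For large $C_\varpi$, we obtain $e_{j+1}\le c$ and $K\omega+Ce_{j+1}\le\lambda_j/2\le\lambda_{j+1}$. This completes the induction.

At the last step, $\lambda_j=\varpi$. By (7.5), each row of $\widehat\Gamma^s-\Gamma^s$ has entries at most $2\varpi$ in absolute value, absolute sum at most $C\pi_p\varpi^{1-\delta}$, and sum of squares at most $C\pi_p\varpi^{2-\delta}$. These give the three bounds for $\widehat\Gamma^s$. The bound for $\widehat\Lambda$ follows from (7.3). ∎

### 7.3 Proof of Theorem 3.2

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noises up to time $t$. The event (3.2) belongs to $\mathcal G_{n_1}$ and has probability tending to one. After replacing $U$ by $L/p$ off this event, we may assume that (3.2) always holds. We write $\operatorname{av}$ for the average over $k\in\mathcal K$, and note that $\rho_M\asymp h+\sqrt{h/n}$.

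The maps $e^{s\mathcal A_1}$, $s\ge0$, preserve positive semidefiniteness. Solving (2.2) day by day therefore shows that $\Sigma_t\succeq\Omega$. The powers of the companion matrix decay geometrically, uniformly under Assumption 3(a). Hence $\Psi_k$, $\Sigma_t$ and $\beta_t$ are $\mathcal O_8(1)$.

For $t\le t'$ in the same day, (7.2) and (2.2) give
$$
\begin{gathered}
\Sigma_{t'}-\Sigma_t,\quad\sigma_{t'}-\sigma_t,\quad\beta_{t'}-\beta_t\ =\ \mathcal O_8(\sqrt{t'-t}),\\
\mathbb E(\Sigma_{t'}-\Sigma_t\mid\mathcal G_t)=\mathcal O_8(t'-t),\qquad\Sigma_{k+s}-\Sigma_k=\mathcal O_8(s).
\end{gathered}\tag{7.6}
$$
For $\sigma$, we used that the square root is Lipschitz on $\{\Sigma\succeq K^{-1}I_r\}$. Below, $\Delta_b$ denotes the increment over $[t_b,t_{b+1}]$.

**Lemma 7.1.** *For $t_b\ge n_1$, put $\xi_b=S_b-\mathbb E(S_b\mid\mathcal G_{t_b})$. Then $\xi_b=\mathcal O_4(1)$ and*
$$
S_b=\Sigma^\circ_{t_b}+d_b+\xi_b+\mathcal O_4(1/M),
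$$
*where $d_b$ is $\mathcal G_{n_1}$-measurable and $\|d_b\|\le Ch$. For each coordinate $l$,*
$$
\mathbb E(\xi_b\,\Delta_bB^1_l\mid\mathcal G_{t_b})=\mathcal O_2(1/M).\tag{7.7}
$$

*Proof.* For small $c_0$, all observations used in $Q_b$ lie inside the block. Moreover,
$$
\sup_t|g^\iota_{i,b}(t)-g_b(t)|\le CM^{3/2}/m,\qquad c_{ij,b}=1+O(M/m)\ge\tfrac12.\tag{7.8}
$$
Each entry of $S_b$ is thus a bilinear form $\mathcal Q(y^1,y^2)=\sum_{i,j}w_{ij}y^1_iy^2_j$, with $\mathcal G_{n_1}$-measurable weights $|w_{ij}|\le Cp^{-2}$.

Split $y^\iota_i=\bar x^\iota_i+\bar\mu^\iota_i+\bar\epsilon^\iota_i$ into its martingale, drift and noise parts. Then $\bar x_i^\iota=\mathcal O_8(1)$ and $\bar\mu_i^\iota=\mathcal O_8(M^{-1/2})$. Summation by parts writes $\bar\epsilon^\iota_i$ as a linear combination of noises whose squared coefficients sum to at most $CM^2/m$.

For random coefficients $\gamma_i$ independent of $\bar\epsilon^\iota$, Assumption 3(c) and (3.3) now give
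$$
\Big\|\sum_i\gamma_i\bar\epsilon^\iota_i\Big\|_{L^4}^2\le C\frac{\eta M^2}{m}\sum_i\|\gamma_i\|_{L^4}^2\le Cp\sum_i\|\gamma_i\|_{L^4}^2.
$$
This shows first that $\sum_jw_{ij}\bar\epsilon^2_j=\mathcal O_4(1/p)$. A second application shows that each term of $\mathcal Q(y^1,y^2)$ containing noise is $\mathcal O_4(1)$. Hence $\xi_b=\mathcal O_4(1)$. The terms containing noise have mean zero given $\mathcal F_\infty\vee\mathcal G_{t_b}$, so they contribute neither to the conditional mean nor to (7.7).

Assumption 3(b) gives $\bar\mu^\iota_i-\mathbb E(\bar\mu^\iota_i\mid\mathcal G_{t_b})=\mathcal O_8(1/M)$. The drift terms therefore contribute $\mathcal O_4(1/M)$ to the conditional mean. The function $k_{ij,b}=g^1_{i,b}g^2_{j,b}/c_{ij,b}$ is a probability density on the block, bounded by $CM$. The Itô isometry and (7.6) give
$$
\frac{\mathbb E(\bar x^1_i\bar x^2_j\mid\mathcal G_{t_b})}{c_{ij,b}}
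=L_i^\top\Sigma_{t_b}L_j+\Gamma^s_{ij}+\int k_{ij,b}(t)(\vartheta_t^\top\vartheta_t-\Gamma^s)_{ij}\,dt+\mathcal O_4(1/M).
$$
The integrals contribute a term $d_b$ with $\|d_b\|\le Cv\le Ch$. This proves the expansion.

Finally, define $\tilde x^\iota$ as $\bar x^\iota$ with $\sigma_t$ frozen at $t_b$. By (7.6),
$$
\mathcal Q(\bar x^1+\bar\mu^1,\bar x^2+\bar\mu^2)=\mathcal Q(\tilde x^1,\tilde x^2)+\mathcal O_4(M^{-1/2}).
$$
Given $\mathcal G_{t_b}$, the vector $(\tilde x^1,\tilde x^2,\Delta_bB^1)$ is centered Gaussian, so its third moments vanish. Hölder's inequality for the remainder proves (7.7). ∎

**Lemma 7.2.** *Let $x_k=(1,\operatorname{vech}\Psi_k,\dots,\operatorname{vech}\Psi_{k-q+1})$. Then $(\operatorname{av}x_kx_k^\top)^{-1}=O_p(1)$.*

*Proof.* For symmetric $E$, put $E_t=\int_t^1(1-s)e^{(1-s)\mathcal A_1^*}E\,ds$, where $\mathcal A_1^*$ is the adjoint. By (7.1), Itô's formula and Fubini's theorem,
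$$
\operatorname{Tr}(E\mathcal E_1)=2\int_0^1Z_t^\top E_t\,dZ_t.
$$
Its variance is $4\int_0^1t\operatorname{Tr}(E_tVE_tV)\,dt$, which vanishes only if $E=0$. By compactness of the parameter set, $\operatorname{Cov}(\operatorname{vech}\mathcal E_1)\succeq cI$.

For $w=(w_0,w_1,\dots,w_q)$, put $|w|_n^2=\operatorname{av}(w^\top x_k)^2$. Let $w$ be a unit vector, and let $w^{(j)}$ be $w$ with $w_1,\dots,w_{j-1}$ set to zero. For $j\le q$, the variable $w^{(j)\top}x_k$ is the sum of $w_j^\top\operatorname{vech}\mathcal E_{k+1-j}$ and an $\mathcal F_{k-j}$-measurable term. The law of large numbers and martingale orthogonality give, uniformly in $w$,
$$
c\|w_j\|-o_p(1)\le|w^{(j)}|_n\le|w|_n+O_p(1)\sum_{1\le i<j}\|w_i\|.
$$
The second inequality also holds for $j=q+1$, where $|w^{(q+1)}|_n=|w_0|$. Induction on $j$ yields $1\le O_p(1)|w|_n+o_p(1)$, uniformly in $w$. ∎

**Lemma 7.3.** *For fixed $a\in\mathbb R^r$,*
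$$
\operatorname{av}\widehat q_k(a)=4(a^\top V^\circ a)\operatorname{av}(a^\top T^\circ_ka)+\mathcal O_1(\rho_M).
$$

*Proof.* Fix a window $[\tau,\tau+h]$ in $[k,k+1]$, and write $t=k+s$ and $z_t=a^\top RZ_t$. By (7.2), the martingale part $\mathcal M$ of $a^\top\Sigma^\circ_ta$ satisfies
$$
d\mathcal M_t=2(1-s)z_t\,dz_t,\qquad d\langle\mathcal M\rangle_t=\psi_t\,dt,\qquad\psi_t=4(a^\top V^\circ a)(1-s)^2z_t^2.
$$
With $b_0$ the first block of the window, let
$$
\phi_\ell(t)=\frac1J\sum_{l=0}^{J-1}\mathbf 1\{t_{b_0+2l+\ell}<t\le t_{b_0+2l+\ell+2J}\}.
$$
These functions are constant on blocks and lie within $Ch$ of the tent function of height one on the window. Hence $3\int\phi_0\phi_1=h+O(h^2)$.

Lemma 7.1 and (7.6) give
$$
D_\ell=N_\ell+\Xi_\ell+P_\ell+\mathcal O_4(h^{3/2}),\qquad
N_\ell=\int\phi_\ell\,d\mathcal M,\qquad\Xi_\ell=h\sum_b\pm\,a^\top\xi_ba.
$$
The last sum runs over the $2J$ blocks used by $D_\ell$. The term $P_\ell$ collects the $d_b$ and the drift of $\Sigma^\circ$ frozen at $\tau$. It is $\mathcal G_\tau$-measurable and $\mathcal O_4(h)$. Both $N_\ell$ and $\Xi_\ell$ are $\mathcal O_4(h^{1/2})$ and have mean zero given $\mathcal G_\tau$.

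Since $D_0$ and $D_1$ use disjoint sets of blocks, $\mathbb E(\Xi_0\Xi_1\mid\mathcal G_\tau)=0$. Next,
$$
\Delta_b\mathcal M=2(k+1-t_b)z_{t_b}\Delta_bz+\mathcal O_4(1/M).
$$
Thus (7.7) gives $\mathbb E(\xi_b\Delta_b\mathcal M\mid\mathcal G_{t_b})=\mathcal O_1(h^2)$. Products from different blocks have conditional mean zero, so
$$
\mathbb E(N_0\Xi_1+N_1\Xi_0\mid\mathcal G_\tau)=\mathcal O_1(h^2).
$$
Finally, $\mathbb E(\psi_t\mid\mathcal G_\tau)=\psi_\tau+\mathcal O_1(h)$ on the window. Hence $3\,\mathbb E(N_0N_1\mid\mathcal G_\tau)$ and $\mathbb E(\int_\tau^{\tau+h}\psi_t\,dt\mid\mathcal G_\tau)$ both equal $h\psi_\tau+\mathcal O_1(h^2)$.

It follows that $3D_0D_1-\int_\tau^{\tau+h}\psi_t\,dt$ is $\mathcal O_2(h)$ and has conditional mean $\mathcal O_1(h^2)$. Sum over the $J|\mathcal K|$ windows and divide by $|\mathcal K|$. The conditional means contribute $\mathcal O_1(h)$, and the martingale differences contribute $\mathcal O_2(\sqrt{h/n})$. Proposition 2.1(b) identifies the daily integral of $\psi$. ∎

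*Proof of Theorem 3.2.* Lemma 7.1 and (7.6) give
$$
\widehat I_{k,l}=I^\circ_{k,l}+\mathcal O_4(h),\qquad\bar S_k=\Sigma^\circ_k+\bar\xi_k+\mathcal O_4(h).
$$
Here $\bar\xi_k=\mathcal O_4(h^{1/2})$ is $\mathcal G_{k+1}$-measurable and has mean zero given $\mathcal G_k$. The second expansion uses the last bound in (7.6).

Let $\Theta^\circ$ be the coefficient matrix of (2.3) for $\Sigma^\circ$. Then
$$
\operatorname{vech}\bar S_k=\Theta^\circ\widehat x_k+\operatorname{vech}\bar\xi_k+\mathcal O_4(h).
$$
Up to $\mathcal O_4(h)$, the vector $\widehat x_k$ is the image of $x_k$ under a bounded linear map with bounded inverse, the same for all $k$. Lemma 7.2 therefore gives $(\operatorname{av}\widehat x_k\widehat x_k^\top)^{-1}=O_p(1)$. Since $\widehat x_k$ is $\mathcal G_k$-measurable,
$$
\operatorname{av}\{(\operatorname{vech}\bar\xi_k)\widehat x_k^\top\}=\mathcal O_2(\sqrt{h/n}).
$$
The least squares coefficients thus have error $O_p(\rho_M)$.

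Consequently, $\widehat\Sigma_n-\Sigma_n^\circ$, $\widehat\Upsilon_n-\Upsilon_n^\circ$ and $\operatorname{av}(\widehat T_k-T^\circ_k)$ are all $O_p(\rho_M)$. The $T_k$ are i.i.d. with mean $V/12$, so $\operatorname{av}T_k^\circ=V^\circ/12+o_p(1)$, where $V^\circ\succeq cI_r$. Lemma 7.3 now gives $\widehat V-V^\circ=O_p(\rho_M)$.

The right side of (2.4) is locally Lipschitz in its four arguments. At the true values for $\Sigma^\circ$, it equals $U^\top\Gamma^*U$ by Proposition 2.1(c). The bound for $\widehat H$ follows. ∎

### 7.4 Proof of Theorem 4.1

We first check that, in both cases,
$$
\|F\|+\|F^{-1}\|=O_p(1),\qquad\|\widehat F-F\|=O_p(\rho+\varpi).\tag{7.9}
$$

In case (i), the first bound follows from (3.2), stationarity, and the lower eigenvalue bound on $H_k$ in Assumption 2(b) of KSW. With column signs aligned, their Theorems 3.1 and 3.2 give
$$
p^{-1/2}\|\widehat L-L\|_F=O_p(n^{-1/2}+m^{-1/4}),\qquad\|\widehat\theta-\theta_0\|=O_p(\tau_m+n^{-1/2}).
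$$
Their $\widehat H_{n+1}(\widehat\theta)$ is the affine function, with coefficients $\widehat\theta$, of $q$ daily estimators having errors $O_p(\tau_m)$. Since $\|U\|_2=p^{-1/2}$, the second bound follows.

In case (ii), we have $\Omega\preceq H_{n+1}=\mathcal O_8(1)$. The second bound follows from Theorem 3.2 and
$$
\|U^\top(\widehat\Gamma^s-\Gamma^s)U\|=O_p(\pi_p\varpi^{1-\delta}/p)=O_p(\varpi).
$$

Put $E=\widehat\Lambda-\Lambda$. Then
$$
\widetilde\Gamma(\kappa)-\Gamma^*=\Lambda(\kappa\widehat F-F)\Lambda^\top+\kappa(E\widehat F\Lambda^\top+\Lambda\widehat FE^\top+E\widehat FE^\top)+(\widehat\Gamma^s-\Gamma^s).
$$
The entries of $\Lambda$ are bounded, so Theorem 3.1 and (7.9) give (4.2).

Since $\Gamma^*\succeq\Lambda F\Lambda^\top$, we have $\|\Gamma^{*-1/2}\Lambda\|_2^2\le\|F^{-1}\|_2$. Also $\|\Gamma^{*-1}\|_2\le K$ and $\|E\|_F=O_p(\sqrt p\,\varpi)$. For $0\le\kappa\le1$, these bounds give
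$$
\|\widetilde\Gamma(\kappa)-\Gamma^*\|_{\Gamma^*}=O_p\Big(\frac{1-\kappa+\rho}{\sqrt p}+\varpi+\kappa\sqrt p\,\varpi^2+\pi_p^{1/2}\varpi^{1-\delta/2}\Big).
$$
For $\kappa=\kappa_*$, both $(1-\kappa)/\sqrt p$ and $\kappa\sqrt p\,\varpi^2$ are at most $\varpi\le\pi_p^{1/2}\varpi^{1-\delta/2}$. This proves (4.1). Taking $\kappa=1$ proves the last assertion. ∎

### 7.5 Proof of Proposition 5.1

In this proof, $M=\lfloor\sqrt m\rfloor$, and $\operatorname{av}$ is the average over the $N=n_1M\asymp n\sqrt m$ blocks. Write
$$
y^\iota_{i,b}=L_i^\top\bar f^\iota_{i,b}+\zeta^\iota_{i,b},\qquad\bar f^\iota_{i,b}=\int g^\iota_{i,b}\,df,\qquad\bar f_b=\int g_b\,df.
$$
Summation by parts gives
$$
\max_{i,\iota}\|\bar f^\iota_{i,b}-\bar f_b\|\le\int|g_b'(t)|\sup_{0\le s\le K/m}\|f_{t+s}-f_t\|\,dt=\mathcal O_4(m^{-1/4}).\tag{7.10}
$$

Put $A_0=\operatorname{av}\bar f_b\bar f_b^\top$. By (7.6) and martingale orthogonality, $A_0=n_1^{-1}\sum_{k\le n_1}\Psi_k+o_p(1)$. The last average dominates $\Omega$. By stability, its norm is at most $C+Cn_1^{-1}\sum_{k\le n_1}\|\mathcal E_k\|+o_p(1)$. Hence, with probability tending to one,
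$$
cI_r\preceq A_0\preceq CI_r,\qquad\operatorname{av}\max_{i,\iota}\|\bar f^\iota_{i,b}\|^2\le C.
$$

The variables $\zeta^\iota_{i,b}$ are centered, have bounded sub-Gaussian norms, and are independent across blocks and of $f$. Also $\mathbb E\zeta^1_{i,b}\zeta^2_{j,b}=c_{ij,b}\Gamma^s_{ij}$. Bernstein's inequality and a union bound give
$$
\max_{i,j}\big|\operatorname{av}(\zeta^1_{i,b}\zeta^2_{j,b}/c_{ij,b})-\Gamma^s_{ij}\big|\le C\omega_*
$$
with probability tending to one. Given $f$, and on the preceding event for $f$, the averaged cross terms between $\bar f$ and $\zeta$ are sub-Gaussian with variance proxy $C/N$. They therefore obey the same bound.

It remains to treat
$$
E_{ij,b}=\bar f^1_{i,b}(\bar f^{2}_{j,b})^\top/c_{ij,b}-\bar f_b\bar f_b^\top.
$$
By (7.8) and (7.10), $\max_{i,j}\|E_{ij,b}\|=\mathcal O_2(m^{-1/4})$. Under synchronous trading, $E_{ij,b}$ does not depend on $(i,j)$, and we take $A=A_0+\operatorname{sym}(\operatorname{av}E_{11,b})$.

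Otherwise $n\le m^{3/2}$, and we take $A=A_0$. With $k_{ij,b}$ as in Lemma 7.1,
$$
\mathbb E(E_{ij,b}\mid\mathcal F_{t_b})=\int\{k_{ij,b}(t)-g_b(t)^2\}\,\mathbb E(\Sigma_t-\Sigma_{t_b}\mid\mathcal F_{t_b})\,dt.
$$
By (7.6) and (7.8), its maximum over $(i,j)$ is $\mathcal O_2(1/m)$, and $1/m=o(\omega_*)$.

For martingale differences in $\mathbb R^d$, $d\ge2$, we have
$$
\mathbb E\Big\|\sum_b\xi_b\Big\|_{\max}^2\le C\log d\sum_b\mathbb E\|\xi_b\|_{\max}^2.
$$
This follows from the 2-smoothness of $\ell^s$ with $s\asymp\log d$ (Pinelis, 1994). The centered part of $\operatorname{av}E_{ij,b}$ is therefore $O_p(m^{-1/4}\omega_*)$, uniformly in $(i,j)$. ∎

### 7.6 Proof of Theorem 5.1

The hypotheses imply $(\pi_p/p)^{1/\delta}\le\omega_*$, so $\varpi\asymp\omega_*$. Part (a) follows from Proposition 5.1 and Theorem 4.1(ii).

For (b), let $\mathcal T$ be the $nm\times nm$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and adjacent entries $-1$. Put $\mathcal C_\lambda=m^{-1}I+\lambda\mathcal T$.

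**Lemma 7.4.** *Suppose that two centered Gaussian laws have covariance matrices $C_1,C_2\succeq\frac12\mathcal C_\lambda\otimes I$, and that $\Delta=C_1-C_2$ is block diagonal with blocks $\Delta_1,\dots,\Delta_{nm}$. Their Kullback–Leibler divergence is at most*
$$
Cm\big(m\wedge\sqrt{m/\lambda}\big)\sum_l\|\Delta_l\|_F^2.
$$

*Proof.* The sum of the two divergences is
$$
\tfrac12\operatorname{Tr}(C_1^{-1}\Delta C_2^{-1}\Delta)\le2\sum_{l,l'}(\mathcal C_\lambda^{-1})_{ll'}^2\operatorname{Tr}(\Delta_l\Delta_{l'})\le2\max_l(\mathcal C_\lambda^{-2})_{ll}\sum_l\|\Delta_l\|_F^2.
$$
Put $\theta_j=(2j-1)\pi/(2nm+1)$. The matrix $\mathcal T$ has eigenvalues $4\sin^2(\theta_j/2)$, and its orthonormal eigenvectors have entries $2(2nm+1)^{-1/2}\cos\{(l-\frac12)\theta_j\}$. Therefore
$$
(\mathcal C_\lambda^{-2})_{ll}\le\frac{2m}{n}\sum_{j=1}^{nm}\Big(1+\frac{c\lambda j^2}{n^2m}\Big)^{-2}\le Cm\big(m\wedge\sqrt{m/\lambda}\big).\qquad∎
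$$

We work in the following subfamily of $\mathcal P$. Fix an admissible $L$, let $X_0=0$, and observe all assets at the times $l/m$ with independent $N(0,1)$ noises. Let $B$, $B^1$ and $W$ be independent. Take $\alpha_0=I_r$, $\alpha_1=I_r/2$, $\alpha_j=0$ for $j\ge2$, and zero initial values of $\Psi$.

Put $w(s)=(1-s)e^{(1-s)/4}$ and $\beta=\frac14\int_0^1w\in(0,1/6)$. By (7.1), there are positive constants $c_1,c_2$ such that
$$
\Psi_{k+1}=\beta\Psi_k+c_1I_r+\int_0^1w(s)Z_{k+s}Z_{k+s}^\top\,ds,\qquad H_{n+1}=\beta\Psi_n+c_1I_r+c_2V.\tag{7.11}
$$
We also use that, for any matrix $O$ with $p$ rows,
$$
\|O^\top EO\|_F\le\sqrt p\,\|O^\top\Gamma^*O\|_2\,\|E\|_{\Gamma^*}.\tag{7.12}
$$
It suffices to prove the lower bound separately for each of the three terms in each rate.

**A reduction for the dynamic terms.** Take $\Gamma^s=I_p$. The volatility path is a function of $z=(\nu^\top B^1_t)_{t\le n}$ alone. Let $P_z$ be the conditional law of the data given $z$, and write $h_\nu(z)=(H_{n+1})_{11}$.

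The component of the data orthogonal to $L$ is independent of $L^\top Y/p$, and its law does not depend on $z$. Given $z$, the increments of $L^\top Y/p$, started from zero, are Gaussian with covariance at least $\mathcal C_{1/p}\otimes I_r$. Lemma 7.4 and the Cauchy–Schwarz inequality give
$$
\mathrm{KL}(P_z,P_{z'})\le CM_*\int_0^n\|\Sigma_t(z)-\Sigma_t(z')\|_F^2\,dt.\tag{7.13}
$$

Suppose that $z$ and $z'$ are constructed on one probability space with the following properties.

1. The path $z$ is a standard Brownian motion, and the law of $z'$ is within total variation $1/8$ of that of $\nu'^\top B^1$.
2. We have $\mathbb E\,\mathrm{TV}(P_z,P_{z'})\le1/8$.
3. We have $|h_I(z)-h_{\nu'}(z')|\ge2x$ with probability at least $3/4$.

Draw the data from $P_z$. For any estimator $\widehat h$,
$$
\Pr(|\widehat h-h_I(z)|\ge x)+\Pr(|\widehat h-h_{\nu'}(z')|\ge x)\ge3/4.
$$
In the second probability, replace $P_z$ by $P_{z'}$, and then replace the law of $z'$ by that of $\nu'^\top B^1$. These changes cost at most $1/4$. Thus $\widehat h$ errs by at least $x$ with probability at least $1/4$, either under $\nu=I_r$ or under $\nu=\nu'$.

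Let $o$ be the first column of $L/p$. Its $\ell^1$ norm is at most one, and $o^\top\Gamma^*o=(H_{n+1})_{11}+1/p$. By Markov's inequality, this is at most $C$ with probability at least $7/8$. Apply the preceding conclusion to $\widehat h=o^\top\widehat\Gamma o-1/p$, and use (7.12). Under one of the two models, with probability at least $1/8$,
$$
\|\widehat\Gamma-\Gamma^*\|_{\max}\ge x,\qquad\|\widehat\Gamma-\Gamma^*\|_{\Gamma^*}\ge cx/\sqrt p.
$$

**Step 1: the term $M_*^{-1/2}$.** Take $\nu'=I_r$ and $\chi=c'M_*^{-1/2}$, with $c'$ small. Obtain $z'$ by adding $\chi(t-n+1)_+$ to the first coordinate of $z$. By the Cameron–Martin formula, the divergence between the two path laws is $\chi^2/2$.

The volatility paths agree before time $n-1$ and differ by $\mathcal O_2(\chi)$ afterwards. The expectation of (7.13) is therefore at most $Cc'^2$. Pinsker's inequality gives properties 1 and 2.

By (7.11),
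$$
h_I(z')-h_I(z)=\beta\int_0^1w(s)\{2\chi s\,(Z_{n-1+s})_1+\chi^2s^2\}\,ds.
$$
This variable is Gaussian, with standard deviation $c_3\chi$ for a constant $c_3>0$. Its absolute value exceeds $c_3\chi/4$ with probability at least $3/4$. Property 3 holds with $x\asymp M_*^{-1/2}$.

**Step 2: the term $n^{-1/2}M_*^{-1/4}$.** Put $J=\lceil M_*^{1/2}\rceil$, $\chi=c'(nJ)^{-1/2}$ and $\nu'=(1+\chi)I_r$. Decompose $z=z^{\rm lin}+z^{\rm br}$ into its linear interpolation on the grid of mesh $1/J$ and the independent Brownian bridges. Set
$$
z'=z^{\rm lin}+(1+\chi)z^{\rm br}.
$$
The laws of $z'$ and $(1+\chi)z$ differ only in the scale of $rnJ$ independent Gaussian increments. Their divergence is at most $rnJ\chi^2=rc'^2$.

The matrices $Z_tZ_t^\top$ built from $z$ and from $z'$ differ by $\mathcal O_2(\chi J^{-1/2})$, uniformly in $t$. By (7.11), $\beta<1$ and (2.2), the same holds for $\Psi_k$ and $\Sigma_t$. The expectation of (7.13) is thus at most $CM_*n\chi^2/J\le Cc'^2$. Properties 1 and 2 follow for small $c'$.

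Finally,
$$
h_{\nu'}(z')-h_I(z)=c_2(2\chi+\chi^2)+\mathcal O_2(\chi J^{-1/2}).
$$
Since $J\to\infty$, property 3 holds with $x\asymp\chi\asymp n^{-1/2}M_*^{-1/4}$.

**Step 3: the sparse term.** Take $\nu=I_r$, and put
$$
k=\lceil\pi_p\omega_*^{-\delta}\rceil,\qquad d=\lfloor p/(2k)\rfloor,\qquad x=c'\omega_*.
$$
For large $p$, we have $d\ge p^\gamma/8$ and $kd\ge p/4$. For a $k\times k$ array $E$ of $d\times d$ permutation matrices, let
$$
\Gamma^s_E=I_p+x\begin{pmatrix}0&E&0\\E^\top&0&0\\0&0&0\end{pmatrix}.
$$
For small $c'$, we have $kx\le1/2$ and $1+kx^\delta\le3\pi_p$. These models therefore belong to $\mathcal P$, and $\frac12I_p\preceq\Gamma^s_E\preceq\frac32I_p$.

Encode $E$ as a word of length $k^2d$ over $d$ symbols. There are $(d!)^{k^2}\ge(d/e)^{k^2d}$ such arrays. A Hamming ball of radius $k^2d/4$ contains at most $2^{k^2d}d^{k^2d/4}$ words. Greedy selection gives a family $\mathcal H$ with $\log|\mathcal H|\ge\frac12k^2d\log d$, in which each difference $\Delta=\Gamma^s_E-\Gamma^s_{E'}$ of distinct members satisfies
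$$
k^2dx^2\le\|\Delta\|_F^2\le4k^2dx^2,\qquad\|\Delta\|_2\le2kx,\qquad\|\Delta\|_{\max}=x.
$$
For the projection $\Pi=I_p-LL^\top/p$ and large $p$,
$$
\|\Pi\Delta\Pi\|_F^2\ge\|\Delta\|_F^2-2r\|\Delta\|_2^2\ge pkx^2/8.
$$

Reveal $(B,B^1)$ to the statistician. A predictor $\widehat\Gamma$ then yields the estimator $\widehat\Gamma-LH_{n+1}L^\top$ of $\Gamma^s$, with the same error matrix. The remaining data are independent of $(B,B^1)$. Their increments are Gaussian with covariance $m^{-1}I\otimes\Gamma^s_E+\mathcal T\otimes I_p$.

By Lemma 7.4 with $\lambda=1$, all pairwise divergences are at most
$$
Cn\sqrt m\,k^2dx^2=Cc'^2k^2d\log p\le\tfrac14\log|\mathcal H|
$$
for small $c'$. By Fano's inequality, every test among the members of $\mathcal H$ has maximal error probability at least $1/2$.

The separation in the max norm gives a lower bound of order $x\asymp\omega_*$. The separation of $\Pi\Delta\Pi$, together with (7.12) and $\|\Pi\Gamma^*\Pi\|_2\le3/2$, gives a relative Frobenius lower bound of order $\sqrt k\,x\asymp\pi_p^{1/2}\omega_*^{1-\delta/2}$. Steps 1–3 together prove (b). ∎
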